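# Sharp Variance Bounds for the Asymptotic Consensus Value in Directed Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that repeatedly average their own state with the states they receive, when every directed link works independently of the others and of the past. Preciado, Tahbaz-Salehi and Jadbabaie bounded the variance of the resulting consensus value through the eigenvalues of the expected weight matrix. We prove a bound that involves no eigenvalues, holds for all strongly connected directed graphs and all link probabilities, and has the optimal constant 9/4. In their model it is always smaller than their bound, by a factor of at least $(n^2-1)/2$ on $n$ nodes, and we complement it there with a sharp lower bound. On any connected undirected graph with edge set $E$ and a common link probability $p$, the worst-case variance per unit of initial disagreement lies between $1/4$ and $9/4$ times $(1-p)/(n+p|E|)$. For general graphs and probabilities, we show that a Lyapunov equation for the expected dynamics determines this quantity within a factor of two.

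## I. Introduction

Repeated local averaging is a basic model of opinion formation [2] and of distributed coordination [3]. If the links switch in an i.i.d. fashion and the network is connected in expectation, the agents still agree almost surely [4]. When links are directed, the value $x^*$ on which they agree is random, and its variance measures the accuracy lost to unreliable communication.

Tahbaz-Salehi and Jadbabaie [5] expressed this variance through an eigenvector of an $n^2\times n^2$ matrix, which was computed for the complete graph in [6]. Preciado, Tahbaz-Salehi and Jadbabaie [1] considered any connected undirected graph in which node $i$ hears each neighbor with probability $p_i$. Their main theorem bounds the variance using perturbation theory for Markov chains. They note that the bound is not tight.

Later work moved away from spectral quantities. Frasca and Hendrickx [8] bounded the variance of algorithms that preserve the average in expectation, by charging the fluctuation of the average to the decrease of disagreement. They applied this method to packet losses and interference in [9]. Packet losses had earlier been analyzed on Cayley graphs in [7]. For asynchronous dynamics, in which one node updates at a time, Elboim, Peres and Peretz [10] gave upper and lower bounds involving the largest and smallest stationary weights. Berenbrink *et al.* [11] found the order of the variance of related asynchronous dynamics on regular graphs. To our knowledge, the order of the variance in the model of [1] has remained unknown on general graphs, even when all the $p_i$ are equal.

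In this paper we allow any strongly connected directed graph and a separate probability $p_{ij}$ for each link. Let $P$ be the expected weight matrix, $\pi$ its stationary distribution, and $\sigma^2$ the variance of the initial states under $\pi$. Our main result, Theorem 4, gives

$$
\operatorname{var}(x^*)\le \frac94\left(\max_{\text{links}}\ \pi_iP_{ij}\,\frac{1-p_{ij}}{p_{ij}}\right)\sigma^2, \tag{1}
$$

and the constant cannot be lowered. We use the charging idea of [8], in a weighted form as in [10]. The new ingredient is a sharp inequality for the mean of a random subset (Lemma 1). In the bounds of [8] the variance grows as the smallest self-weight decreases, that is, as a node hears more neighbors. Lemma 1 shows that hearing more neighbors in fact reduces the variance.

Three further results accompany (1). For all graphs and probabilities, Theorem 6 determines the largest possible value of $\operatorname{var}(x^*)/\sigma^2$ within a factor of two. In the model of [1], Theorem 7 gives a lower bound for every initial condition, again with an optimal constant. If in addition all $p_i$ equal $p$, Theorem 8 gives the order $(1-p)/(n+p|E|)$ stated in the abstract. It also gives the leading term of the variance when every node hears many neighbors and the graph is not close to bipartite.

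Section II sets up the consensus dynamics, and Section III analyzes a single update. Section IV proves the variance bounds. Section V shows that they are sharp, and Section VI concludes. The two one-step lemmas are proved in the Appendices.

## II. Consensus Over Switching Directed Random Graphs

The states of $n\ge2$ agents evolve according to

$$
x(k)=W_k\,x(k-1),\qquad k=1,2,\dots, \tag{2}
$$

where $x(0)$ is deterministic and the $W_k$ are i.i.d. stochastic matrices with positive diagonals. Write $P=\mathbb EW_k$.

We use the following result from [4]. If the second largest eigenvalue modulus of $P$ is less than one, then $W_k\cdots W_1\to\mathbf 1\xi^T$ almost surely, for a random probability vector $\xi$.

In our setting $P$ is irreducible with positive diagonal, so this result applies, and $P^k\to\mathbf 1\pi^T$ for a positive probability vector $\pi$. The *asymptotic consensus value* is $x^*=\xi^Tx(0)$. Bounded convergence gives $\mathbb E\xi=\pi$.

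For $x,y\in\mathbb R^n$ define

$$
\langle x,y\rangle_\pi=\sum_i\pi_ix_iy_i,\qquad \sigma^2(x)=\sum_i\pi_i(x_i-\pi^Tx)^2,\qquad \mathcal V(x)=\operatorname{var}(\xi^Tx).
$$

Thus $\operatorname{var}(x^*)=\mathcal V(x(0))$, and $\sigma^2(x(0))$ is the initial disagreement. The coordinate vectors satisfy $\sigma^2(e_i)=\pi_i(1-\pi_i)$. Neither $\mathcal V$ nor $\sigma^2$ changes when a constant is added to $x$, so the *worst-case variance*

$$
\Lambda=\max_{x\text{ nonconstant}}\frac{\mathcal V(x)}{\sigma^2(x)} \tag{3}
$$

is finite.

## III. One-Step Analysis for Directed Random Graph Processes

### A. Directed Random Graph Process

Fix a strongly connected directed graph $G_c$ on $\{1,\dots,n\}$, without self-loops. Let $\mathcal N_i$ be the set of nodes that can transmit to $i$, and let $d_i=|\mathcal N_i|$. In each time slot, node $i$ hears $j\in\mathcal N_i$ with probability $p_{ij}\in(0,1]$, independently over links and slots. Put $q_{ij}=1-p_{ij}$.

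Let $B_{ij}$ be the indicator that $i$ hears $j$ in slot $k$, with $B_{ii}=1$. The weights are

$$
(W_k)_{ij}=\frac{B_{ij}}{N_i},\qquad N_i=\sum_jB_{ij}. \tag{4}
$$

In particular, the rows of $W_k$ are independent. Our bounds are expressed through

$$
\kappa_i=\max_{j\in\mathcal N_i}P_{ij}\frac{q_{ij}}{p_{ij}},\qquad \phi=\max_i\pi_i\kappa_i. \tag{5}
$$

Since $P_{ij}/p_{ij}=\mathbb E[1/N_i\mid B_{ij}=1]$, we have $\kappa_i\le1/2$.

We call the special case studied in [1] the *listening model*. In it, $G_c$ is a connected undirected graph with edge set $E$, each edge gives two independent links, and $p_{ij}=p_i\in(0,1)$. We write $q_i=1-p_i$.

### B. Mean of the Update

In the listening model, $P$ and $\pi$ were computed in [1]. With $K_i'\sim\mathrm{Bin}(d_i-1,p_i)$ and $a_i=\mathbb E[1/(K_i'+2)]$,

$$
m_i:=P_{ii}=\frac{1-q_i^{d_i+1}}{p_i(d_i+1)},\qquad P_{ij}=\frac{1-m_i}{d_i}=p_ia_i\quad(j\in\mathcal N_i). \tag{6}
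$$

Conditioning on one link gives $m_i=p_ia_i+q_i\mathbb E[1/(K_i'+1)]$. Together with (6) and Jensen's inequality, this yields

$$
\frac1{p_id_i+2}\le a_i\le m_i\le\frac1{p_id_i},\qquad a_i\le\frac12. \tag{7}
$$

Put $\rho=\big(\sum_i d_i/(1-m_i)\big)^{-1}$. The chain $P$ is reversible, with

$$
\pi_i=\frac{\rho\, d_i}{1-m_i},\qquad \pi_iP_{ij}=\rho\quad(j\in\mathcal N_i),\qquad \pi_i\kappa_i=\rho\,\frac{q_i}{p_i}. \tag{8}
$$

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$ be its eigenvalues, with eigenvectors $v_1=\mathbf 1,v_2,\dots,v_n$ orthonormal for $\langle\cdot,\cdot\rangle_\pi$. For a given $x$, write $c_r=\langle x,v_r\rangle_\pi$. Then $\sigma^2(x)=\sum_{r\ge2}c_r^2$ and

$$
\langle x,(I-P)x\rangle_\pi=\sum_{r\ge2}(1-\lambda_r)c_r^2=\rho\sum_{\{i,j\}\in E}(x_i-x_j)^2. \tag{9}
$$

Since $m_i\ge1/n$, we have $\operatorname{tr}P\ge1$, and hence $\lambda_2\ge0$.

### C. Variance of the Update

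In the general model, define

$$
\Gamma_i(x)=\operatorname{var}\big((W_1x)_i\big),\qquad \Delta_i(x)=\sum_jP_{ij}\big(x_j-(Px)_i\big)^2 .
$$

The first quantity is the noise that node $i$ creates in one step. The second is the disagreement that it removes under the expected dynamics. The following comparison is proved in Appendix I.

**Lemma 1.** *For arbitrary link probabilities, let $\gamma_i=\min\{1,\frac94\kappa_i\}$ and $\theta_i=\gamma_i/(1+\gamma_i)$. Then, for all $x$,*

$$
\Gamma_i(x)\le\theta_i\,\Delta_i(x). \tag{10}
$$

In the listening model we can say more. Let $\bar x_i$ and $s_i^2$ be the mean and variance of $x$ under the uniform distribution on $\mathcal N_i$, and let $\delta_i=x_i-\bar x_i$. The next lemma is proved in Appendix II. Here and below, the constants in $O(\cdot)$ are absolute.

**Lemma 2.** *In the listening model,*

$$
\Gamma_i(x)=\alpha_i\delta_i^2+\beta_is_i^2, \tag{11}
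$$

*where $\alpha_i=\operatorname{var}(1/N_i)$ and $\beta_i=d_ip_iq_i\,\mathbb E[(K_i''+2)^{-2}]$ with $K_i''\sim\mathrm{Bin}(d_i-2,p_i)$. (If $d_i=1$, set $\beta_i=0$.) Moreover,*

$$
\Gamma_i(x)\ge\kappa_i\sum_{j\in\mathcal N_i}P_{ij}\big(x_j-(Px)_i\big)^2. \tag{12}
$$

*If $p_id_i\ge2$, then also*

$$
\frac{\alpha_i}{m_i(1-m_i)}=O\Big(\frac{\kappa_i}{p_id_i}\Big),\qquad \Gamma_i(x)\le\Big(1+O\Big(\frac1{p_id_i}\Big)\Big)\kappa_i\Delta_i(x). \tag{13}
$$

## IV. Variance of the Asymptotic Consensus Value

### A. Decomposition over the Nodes

Since $\pi^TP=\pi^T$, we have $\sum_i\pi_i\Delta_i(x)=\sigma^2(x)-\sigma^2(Px)$. Telescoping gives

$$
\sum_{k\ge0}\sum_i\pi_i\Delta_i(P^kx)=\sigma^2(x). \tag{14}
$$

Define $g_i(x)=\sum_{k\ge0}\Gamma_i(P^kx)$. The first identity below reflects the fact, observed in [1], [6], that $\mathbb E[W_k\otimes W_k]$ and $P\otimes P$ differ in only $n$ rows. Related second-moment recursions appear in [12].

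**Lemma 3.** *Let $h_i=\mathbb E\xi_i^2=\pi_i^2+\mathcal V(e_i)$. For all $x$ and all $y_1,\dots,y_n\ge0$,*

$$
\mathcal V(x)=\sum_ih_i\,g_i(x), \tag{15}
$$

$$
\sum_i\pi_iy_i\,g_i(x)\le\big(\max_i\theta_iy_i\big)\,\sigma^2(x). \tag{16}
$$

*Proof.* Let $\xi'$ be the limit vector of the sequence $W_2,W_3,\dots$. It has the law of $\xi$, is independent of $W_1$, and satisfies $\xi^T=\xi'^TW_1$. The rows of $W_1$ are independent. Hence, given $\xi'$, the variable $\xi^Tx$ has mean $\xi'^TPx$ and variance $\sum_i\xi_i'^2\Gamma_i(x)$. The law of total variance gives

$$
\mathcal V(x)=\mathcal V(Px)+\sum_ih_i\Gamma_i(x).
$$

As $P^kx$ tends to a constant vector, $\mathcal V(P^kx)\to0$, and iteration proves (15). Inequality (16) follows from (10) and (14). ∎

### B. Sharp Upper Bound

We can now state the main result.

**Theorem 4.** *For every strongly connected directed graph, all link probabilities in $(0,1]$, and every initial condition, the consensus value of (2), (4) satisfies*

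$$
\operatorname{var}(x^*)\le\frac{9\phi}{4+9\phi}\,\sigma^2(x(0))\le\frac94\,\phi\,\sigma^2(x(0)). \tag{17}
$$

*In the listening model, $\phi=\rho\max_i(q_i/p_i)$ depends only on the pairs $(p_i,d_i)$. The constant $9/4$ in the last bound cannot be lowered, even for cycles with a common link probability.*

*Proof.* By (3), $h_i\le\pi_i[\pi_i+\Lambda(1-\pi_i)]$. Insert this in (15), apply (16), and maximize over $x$. For some node $i$ we obtain

$$
\Lambda\le\theta_i\,[\pi_i+\Lambda(1-\pi_i)].
$$

Multiplying by $1+\gamma_i$ and rearranging gives $\Lambda\le\pi_i\gamma_i/(1+\pi_i\gamma_i)$. Since $\pi_i\gamma_i\le\frac94\phi$, this proves (17). The formula for $\phi$ follows from (8), and sharpness is shown in Section V-A. ∎

**Remark 5 (comparison with earlier bounds).** In the listening model, with $x=x(0)$, the bound of [1, Theorem 3] is

$$
\|x\|_1^2\,\big(\max_iS_i\big)\,\frac{2(n^2-1)}{\prod_{(r,s)\ne(1,1)}(1-\lambda_r\lambda_s)},\qquad S_i=2(1-m_i)\Big(m_i-\frac{1-m_i}{d_i}\Big). \tag{18}
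$$

This is always at least $(n^2-1)/2$ times the right side of (17). To see it, fix $i$ with $\phi=\pi_i\kappa_i$ and estimate the three factors.

- By (6) and (7), $S_i=2(1-m_i)(m_i-p_ia_i)\ge2(1-m_i)\kappa_i$.
- The product has $n^2-1$ positive factors, with sum $n^2-(\operatorname{tr}P)^2\le n^2-1$. One of them is $1-\lambda_2$, which is at most $(1-m_i)/(1-\pi_i)$ by (9) applied to $e_i$. By the AM–GM inequality, the others have product at most $e$.
- For every $j$ we have $\sigma^2(e_j)\le1-\pi_i$. The triangle inequality then gives $\sigma^2(x)\le(1-\pi_i)\|x\|_1^2$.

So (18) is at least $\frac4e(n^2-1)\kappa_i\sigma^2(x)$. The claim follows from $\kappa_i\ge\phi$ and $16/(9e)>1/2$.

The results of [8] require $\pi$ to be uniform. On a $d$-regular graph with common probability $p$, Theorems 1 and 5(b) there give $\Lambda\le d/(n+d)$. Theorem 4 and (7) give $\Lambda\le 9(1-p)/(4n\max\{2,pd\})$, which for fixed $p$ is smaller by a factor of order $d^2$.

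### C. Approximation by the Expected Dynamics

The quantity $\phi$ is set by a single link, so (17) can be pessimistic when the probabilities vary widely. We now give an estimate of $\Lambda$ that is never off by more than a factor of two. Replace the unknown $h_i$ in (15) by $\pi_i^2$, and set

$$
\mathcal V_1(x)=\sum_i\pi_i^2g_i(x),\qquad \Lambda_1=\max_{x\text{ nonconstant}}\frac{\mathcal V_1(x)}{\sigma^2(x)}.
$$

Let $C$ be the covariance matrix of $W_1^T\pi$, so that $x^TCx=\sum_i\pi_i^2\Gamma_i(x)$. Then $\mathcal V_1(x)=x^TXx$ with $X=\sum_{k\ge0}(P^k)^TCP^k$. This is the symmetric solution of the $n\times n$ Lyapunov equation $X=P^TXP+C$ that satisfies $X\mathbf 1=0$. In the listening model,

$$
\mathcal V_1(x)=\sum_{r,s\ge2}\frac{c_rc_s\,v_r^TCv_s}{1-\lambda_r\lambda_s}.
$$

**Theorem 6.** *For every strongly connected directed graph and all link probabilities in $(0,1]$:*

*(i) $\Lambda_1\le\Lambda\le(1+\max_i\gamma_i)\Lambda_1\le2\Lambda_1$, and the factor $2$ cannot be lowered.*

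*(ii) For every $x$,*

$$
\mathcal V_1(x)\le\mathcal V(x)\le\Big(1+\frac{9\phi}{4\min_i\pi_i}\Big)\mathcal V_1(x).
$$

*In the listening model with a common probability, the factor in (ii) equals $1+\frac94\max_i\kappa_i$, which is at most $17/8$.*

*Proof.* The lower bounds follow from (15) and $h_i\ge\pi_i^2$. From $h_i\le\pi_i^2+\Lambda\pi_i$ and (16),

$$
\mathcal V(x)\le\mathcal V_1(x)+\Lambda\,(\max_i\theta_i)\,\sigma^2(x).
$$

Thus $\Lambda(1-\max_i\theta_i)\le\Lambda_1$, which is the upper bound in (i). Sharpness is shown in Section V-A.

For (ii), Theorem 4 gives $h_i\le\pi_i^2(1+9\phi/(4\pi_i))$. With a common probability, (8) gives $\phi/\pi_i=\kappa_i\le1/2$ for every $i$. ∎

### D. Lower Bound and the Order of the Variance

**Theorem 7.** *In the listening model, let $\phi_{\min}=\rho\min_i(q_i/p_i)$. For every initial condition $x$,*

$$
\operatorname{var}(x^*)\ge\phi_{\min}\sum_{r\ge2}\frac{1+\lambda_r}2\,c_r^2=\phi_{\min}\Big[\sigma^2(x)-\frac\rho2\sum_{\{i,j\}\in E}(x_i-x_j)^2\Big]. \tag{19}
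$$

*The right side cannot be multiplied by any constant greater than one.*

*Proof.* Put $J(x)=\sum_i\pi_i\sum_{j\in\mathcal N_i}P_{ij}(x_j-(Px)_i)^2$. By (8) and (12),

$$
\mathcal V(x)\ge\mathcal V_1(x)\ge\phi_{\min}\sum_{k\ge0}J(P^kx). \tag{20}
$$

Let $y=x+Px$. Pair the two orientations of each edge and use $A^2+B^2\ge(A-B)^2/2$:

$$
J(x)=\rho\sum_{\{i,j\}\in E}\Big[(x_j-(Px)_i)^2+(x_i-(Px)_j)^2\Big]\ge\frac\rho2\sum_{\{i,j\}\in E}(y_j-y_i)^2 .
$$

By (9), the last expression equals $\frac12\sum_{r\ge2}(1-\lambda_r)(1+\lambda_r)^2c_r^2$. Replacing $x$ by $P^kx$ multiplies $c_r^2$ by $\lambda_r^{2k}$, and summing over $k$ gives the inequality in (19). The equality follows from (9). Sharpness is shown in Section V-B. ∎

When the probabilities are equal, the upper and lower bounds have the same scale, however irregular the graph is.

**Theorem 8.** *Consider the listening model on any connected graph, with $p_i=p$ for all $i$ and $q=1-p$.*

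*(i) The worst-case variance satisfies*

$$
\frac14\cdot\frac{q}{n+p|E|}\le\Lambda\le\frac94\cdot\frac{q}{n+p|E|}.
$$

*Moreover, for every initial condition,*

$$
\operatorname{var}(x^*)\ge\frac{1+\lambda_n}4\cdot\frac{q}{n+p|E|}\,\sigma^2(x(0)).
$$

*(ii) Let $d_{\min}$ be the minimum degree and $\varepsilon=1/(p\,d_{\min}(1+\lambda_n))$. If $\varepsilon\le1/4$, then for every initial condition,*

$$
\operatorname{var}(x^*)=(1+O(\varepsilon))\,\frac{q}{2p|E|}\,\sigma^2(x(0)).
$$

*Proof.* Here $\phi_{\min}=\phi$, and $q/\phi=p/\rho=\sum_i1/a_i$. By (7),

$$
\max\{2n,\,2p|E|\}\le q/\phi\le2n+2p|E|. \tag{21}
$$

The left side is at least $n+p|E|$, so Theorem 4 gives the upper bound in (i). Both lower bounds follow from (19) and (21). For the bound on $\Lambda$, take $x=v_2$ and recall that $\lambda_2\ge0$.

For (ii), put $\mu=pd_{\min}$. Then $1/\mu\le2\varepsilon\le1/2$, and $\kappa_i\le m_i\le1/\mu$ by (7). Theorem 6(ii), (13) and (14) give

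$$
\mathcal V(x)\le(1+O(1/\mu))\,\phi\,\sigma^2(x). \tag{22}
$$

This estimate uses only $\mu\ge2$. In the other direction,

$$
J(x)=\sum_i\pi_i\Delta_i(x)-\sum_i\pi_im_i\big(x_i-(Px)_i\big)^2 .
$$

Hence (20) and (14) give

$$
\mathcal V(x)\ge\phi\Big[\sigma^2(x)-\frac1\mu\sum_{r\ge2}\frac{(1-\lambda_r)^2}{1-\lambda_r^2}\,c_r^2\Big]\ge(1-2\varepsilon)\,\phi\,\sigma^2(x).
$$

Finally, $2p|E|\ge n\mu$, so (21) gives $\phi=(1+O(1/\mu))\,q/(2p|E|)$. ∎

**Remark 9.** The bound (18) suggests that eigenvalues near $1$ make the variance large. Theorem 8 shows that this is not so when the probabilities are equal. For example, the path and the star on $n$ nodes have the same worst-case variance within a factor of nine. The eigenvalues that matter are those near $-1$, and they can only lower the variance below the scale $\phi\sigma^2$. The coefficient in part (ii) is the failure probability of a link divided by the expected number of messages delivered per slot.

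## V. Examples

All examples are in the listening model with a common probability $p$.

### A. Sharpness of the Upper Bounds

Let $G_c$ be vertex-transitive of degree $d$, and drop the node subscripts. Then $\pi$ is uniform and $\lambda_r=m+(1-m)\omega_r$, where $d\omega_r$ are the adjacency eigenvalues. We have

$$
\frac1n\sum_i\delta_i^2=\sum_r(1-\omega_r)^2c_r^2,\qquad \frac1n\sum_is_i^2=\sum_r(1-\omega_r^2)c_r^2 .
$$

Therefore (11) gives

$$
\mathcal V_1(x)=\frac1n\sum_{r\ge2}f_rc_r^2,\qquad f_r=\frac{\alpha(1-\omega_r)+\beta(1+\omega_r)}{(1-m)(1+\lambda_r)}.
$$

By symmetry the $h_i$ have a common value $h$, so $\mathcal V=n^2h\,\mathcal V_1$. Averaging over $i$ shows that $\mathcal V_1(e_i)=n^{-3}\sum_{r\ge2}f_r$. Solving $h=n^{-2}+\mathcal V(e_i)$ for $h$, we obtain

$$
\mathcal V(x)=\frac{\sum_{r\ge2}f_rc_r^2}{n-\sum_{r\ge2}f_r}. \tag{23}
$$

On the $n$-cycle, $a=(2+q)/6$, $\beta=pq/2$, $1-m=2pa$ and $\phi=qa/n$. As $n\to\infty$ with $p$ fixed, $\omega_2\to1$ and $f_2\to q/(4a)$. Since $\Lambda\ge f_2/n$,

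$$
\liminf_{n\to\infty}\frac\Lambda\phi\ge\frac1{4a^2}=\frac9{(2+q)^2}.
$$

Letting $q\to0$ shows that $9/4$ is optimal in Theorem 4.

Now fix the cycle and let $p\to0$. Then $\alpha\sim\beta\sim p/2$ and $1-m\sim p$, so every $f_r$ tends to $1/2$. By (23), $\Lambda/\Lambda_1\to2n/(n+1)$. Taking $n$ large shows that $2$ is optimal in Theorem 6(i).

### B. Sharpness of the Lower Bound

Join two cliques of size $n/2$ by one edge, and let $x$ equal $1$ on one clique and $-1$ on the other. Then $\sigma^2(x)=1$, and the right side of (19) is $\phi(1-2\rho)$. For fixed $p$ and $n\to\infty$, we have $\rho\to0$, while (22) gives $\mathcal V(x)\le(1+o(1))\phi$. So (19) is asymptotically an equality.

Next take the complete bipartite graph $K_{d,d}$ with $pd\ge2$, and let $x=\pm1$ on its two sides. This is an eigenvector with $\omega_n=-1$, $(1+\lambda_n)/2=m$ and $f_n=\alpha/(m(1-m))$. Theorem 7 and (7) give $\mathcal V(x)\ge\phi/(pd+2)$. Theorem 6(ii) and (13) give $\mathcal V(x)=O(\phi/(pd))$. Thus (19) has the right order here too. In particular, its weights $(1+\lambda_r)/2$ cannot be replaced by a positive constant, and $\lambda_n$ cannot be dropped from Theorem 8(ii).

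## VI. Conclusions and Future Work

For equal-weight averaging over independent directed links, we have bounded the variance of the consensus value with an optimal constant, and determined its worst case within a factor of two. On undirected graphs with a common link probability, the worst-case variance has order $(1-p)/(n+p|E|)$. In that case we have also determined the variance for each initial condition within a factor of $17/8$.

Our closed-form lower bound is proved only in the listening model. When the $p_i$ differ, its scale differs from that of the upper bound by the ratio between the largest and smallest values of $q_i/p_i$. It remains open to find a simple constant-factor formula that holds for every initial condition and all link probabilities. Correlated link failures are also outside our analysis.

## Appendix I. Proof of Lemma 1

Label the node by $0$ and its neighbors by $1,\dots,d$. Let $B_0=1$, $p_0=1$ and $q_0=0$. For $j\ge1$, let $B_j$ be the independent link indicators, with means $p_j=1-q_j$. Define

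$$
N=\sum_jB_j,\qquad Y=\frac1N\sum_jB_jx_j,\qquad T=\frac1N\sum_jB_j(x_j-Y)^2=\frac1{N^2}\sum_{j<l}B_jB_l(x_j-x_l)^2 .
$$

Put $t_j=\mathbb E[1/N\mid B_j=1]$ and $\tau_j=q_jt_j$. The expected weights are $p_jt_j$, and $\kappa=\max_j\tau_j\le1/2$. We have $\Gamma=\operatorname{var}Y$ and

$$
\Delta=\sum_{j<l}p_jp_lt_jt_l(x_j-x_l)^2=\operatorname{var}Y+\mathbb ET. \tag{24}
$$

The last equality is the law of total variance for the value of $x$ at a uniformly chosen element of $\{j:B_j=1\}$. Thus (10) amounts to the two inequalities

$$
\operatorname{var}Y\le\mathbb ET,\qquad \operatorname{var}Y\le\tfrac94\kappa\,\mathbb ET .
$$

For the first we use the Efron–Stein inequality [13]. It states that any function $Z$ of independent Bernoulli variables satisfies

$$
\operatorname{var}Z\le\sum_jp_jq_j\,\mathbb E\big[(Z|_{B_j=1}-Z|_{B_j=0})^2\big].
$$

Removing a heard neighbor $j$ changes $Y$ by $(Y-x_j)/(N-1)$. Hence

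$$
\operatorname{var}Y\le\mathbb E\sum_{j\ge1:\,B_j=1}\frac{(x_j-Y)^2}{(N-1)^2}.
$$

The sum equals $T$ when $N\le2$, and is at most $NT/(N-1)^2\le T$ when $N\ge3$. This proves the first inequality. The second takes four steps.

*Step 1: expansion over pairs.* For $j\ne l$, let $\mathbb E_{jl}$ and $\operatorname{var}_{jl}$ denote conditioning on $B_j=B_l=1$. Set

$$
u_{jl}=\mathbb E_{jl}\frac1N,\qquad w_{jl}=\mathbb E_{jl}\frac1{N(N-1)},\qquad \nu_{jl}=\operatorname{var}_{jl}\frac1N .
$$

We omit these subscripts when the pair is clear. Conditioning on $B_l$ gives $t_j=u+q_lw$, and likewise $t_l=u+q_jw$. It follows that

$$
t_jt_l=u^2+(\tau_j+\tau_l)w-q_jq_lw^2 .
$$

Using (24) and $\mathbb E_{jl}N^{-2}=u^2+\nu$, we obtain

$$
\tfrac94\kappa\,\mathbb ET-\operatorname{var}Y=\sum_{0\le j<l\le d}p_jp_lA_{jl}(x_j-x_l)^2, \tag{25}
$$

where

$$
A_{jl}=\tfrac94\kappa\,\mathbb E_{jl}N^{-2}-(\tau_j+\tau_l)w+\nu+q_jq_lw^2 .
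$$

Some of these coefficients may be negative. We compensate for them with the pairs that contain $0$.

*Step 2: redistributing the pairs that contain $0$.* We may assume that $x_0=0$. For $N\ge2$, let

$$
F_j(N)=\frac{9\kappa}{4N^2}-\frac{\tau_j}{N(N-1)}\ge0 .
$$

Then $A_{0j}=\mathbb E_{0j}F_j(N)+\nu_{0j}$. On the event $B_j=1$ we have $\sum_{l\ne0,j}B_l=N-2$. Discarding the case $N=2$ therefore gives

$$
\mathbb E_{0j}F_j(N)\ge\sum_{l\ne0,j}p_l\,\mathbb E_{jl}\frac{F_j(N)}{N-2}.
$$

Given $B_j=1$, the covariance of $1/N$ with $B_l$ is $-p_lq_lw_{jl}$. The $B_l$ are independent, so Bessel's inequality gives $\nu_{0j}\ge\sum_{l\ne0,j}p_lq_lw_{jl}^2$.

Hence (25) is at least $\sum_{1\le j<l\le d}p_jp_lQ_{jl}$, where

$$
Q_{jl}=A_{jl}(x_j-x_l)^2+L_{jl}x_j^2+L_{lj}x_l^2,\qquad L_{jl}=\mathbb E_{jl}\frac{F_j(N)}{N-2}+q_lw^2\ge0 .
$$

It suffices to prove $Q_{jl}\ge0$ for a fixed pair $1\le j<l$. This is clear if $A_{jl}\ge0$. Otherwise, for given $|x_j|$ and $|x_l|$, the value of $Q_{jl}$ is smallest when $x_jx_l\le0$, and we assume this. With $D=(x_j-x_l)^2$ and $R=x_j^2+x_l^2$, we then have

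$$
R\le D\le2R. \tag{26}
$$

*Step 3: reduction to a single expectation.* Under $\mathbb E_{jl}$ we have $N\ge3$. Put $U=1/N$, $Z=1/(N-1)=U/(1-U)$ and $b=u/(1-u)$. Since $U,u\le1/3$, we have $|Z-b|\le\frac94|U-u|$. Also $w=\mathbb E_{jl}[UZ]$ and $w^2/u\ge2bw-b^2u$. Therefore

$$
\mathbb E_{jl}[UZ^2]-\frac{w^2}u\le\mathbb E_{jl}\big[U(Z-b)^2\big]\le\frac{27}{16}\,\nu\le2\nu .
$$

Now use $\tau_l=q_l(u+q_jw)$, $w\le u$ and $\tau_l\le1/2$ to get

$$
q_lw^2=\tau_l\frac{w^2}u-q_jq_l\frac{w^3}u\ge\tau_l\,\mathbb E_{jl}\frac1{N(N-1)^2}-(\nu+q_jq_lw^2).
$$

The same holds with $j$ and $l$ exchanged. Insert both bounds in $Q_{jl}$. The terms involving $\nu+q_jq_lw^2$ add up to $(\nu+q_jq_lw^2)(D-R)\ge0$. Dropping them leaves $Q_{jl}\ge\mathbb E_{jl}\Psi(N)$, where

$$
\begin{aligned}
\Psi(N)={}&\frac{9\kappa}{4N^2}\Big(D+\frac R{N-2}\Big)-\frac{\tau_j}{N(N-1)}\Big(D+\frac{x_j^2}{N-2}-\frac{x_l^2}{N-1}\Big)\\
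&-\frac{\tau_l}{N(N-1)}\Big(D+\frac{x_l^2}{N-2}-\frac{x_j^2}{N-1}\Big).
\end{aligned}
$$

*Step 4: positivity.* The last two brackets are nonnegative by (26), so replacing $\tau_j$ and $\tau_l$ by $\kappa$ can only decrease $\Psi$. This gives

$$
4N^2(N-1)(N-2)\,\Psi(N)\ge\kappa\Big[(N-2)(N-9)D+\Big(9(N-1)-\frac{4N}{N-1}\Big)R\Big].
$$

Since $4N/(N-1)\le6$ and $R\ge D/2$, the right side is at least

$$
\frac{\kappa D}2\big[2(N-2)(N-9)+9N-15\big]=\frac{\kappa D}2\,(N-3)(2N-7).
$$

This is nonnegative for every integer $N\ge3$. Hence $Q_{jl}\ge0$, and (25) is nonnegative. ∎

## Appendix II. Proof of Lemma 2

Drop the subscript $i$ from the parameters, and let $K=N_i-1\sim\mathrm{Bin}(d,p)$. Given $K$, the heard neighbors form a uniform sample without replacement. So $(W_1x)_i$ has conditional mean $\bar x+\delta/(K+1)$ and, for $d\ge2$, conditional variance

$$
\frac{K(d-K)}{(d-1)(K+1)^2}\,s^2 .
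$$

The binomial identity $\mathbb E[K(d-K)f(K)]=d(d-1)pq\,\mathbb Ef(K''+1)$ now gives (11). For $d=1$, both $s$ and the conditional variance vanish.

Since $(Px)_i=\bar x+m\delta$, we have

$$
\sum_{j\in\mathcal N_i}P_{ij}\big(x_j-(Px)_i\big)^2=(1-m)(s^2+m^2\delta^2),\qquad \Delta_i(x)=(1-m)(s^2+m\delta^2). \tag{27}
$$

By (5) and (6), $\kappa(1-m)=dpq\,a^2$.

For $d\ge2$, Jensen's inequality and $\mathbb E[1/(K''+2)]\ge a$ give $\beta\ge\kappa(1-m)$. By the Cauchy–Schwarz inequality,

$$
\alpha\ge\frac{\operatorname{cov}\big(K,\frac1{K+1}\big)^2}{dpq}=dpq\Big(\mathbb E\frac1{(K'+1)(K'+2)}\Big)^2\ge dpq\,(ma)^2=\kappa(1-m)m^2 .
$$

The second inequality holds because two decreasing functions of $K'$ have nonnegative covariance, and $\mathbb E[1/(K'+1)]\ge m$. With (11) and (27), this proves (12).

Finally, let $\mu=pd\ge2$. For $M\sim\mathrm{Bin}(\ell,p)$, shifting the index in the binomial sum gives

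$$
\mathbb E\frac1{(M+1)\cdots(M+r)}\le\frac1{p^r(\ell+1)\cdots(\ell+r)}.
$$

Taking $M=K''$ and $r=2$ gives $\beta\le dpq/(\mu(\mu-1))$. The Efron–Stein inequality and the case $M=K'$, $r=4$ give

$$
\alpha\le dpq\,\mathbb E\frac1{(K'+1)^2(K'+2)^2}\le6\,dpq\,\mathbb E\frac1{(K'+1)\cdots(K'+4)}\le\frac{6\,dpq}{\mu^4}.
$$

Since $m\ge a\ge1/(\mu+2)$,

$$
\frac\beta{\kappa(1-m)}\le\frac{(\mu+2)^2}{\mu(\mu-1)}=1+O(1/\mu),\qquad \frac\alpha{\kappa\, m(1-m)}\le\frac{6(\mu+2)^3}{\mu^4}=O(1/\mu).
$$

Together with (11) and (27), these estimates prove (13). ∎
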